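# A Min-Cut Criterion for Guaranteed Equilibria in Joint Power Allocation and Beamforming Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-organized MIMO links can settle on individually optimal settings only if their game has an equilibrium. This paper studies the game in which each link sends one stream and chooses its power, transmit beam and receive filter to meet an SINR target at least cost. An equilibrium is known to exist when the transmit beams are frozen and the targets are feasible. We determine when existence is guaranteed with free beams, in terms of the ranks of the channel matrices. Consider networks in which each link can reach its target whatever the others do. We prove that all such networks with prescribed ranks have a pure generalized Nash equilibrium if and only if, for every link, the interference loops through that link can be broken by deleting at most two rank-one channels. Otherwise, a relatively open set of channels with those ranks has no equilibrium. This already happens for two $2\times2$ links. We also show that every network has an equilibrium once link $n$ may hop among $\lfloor\sqrt{\kappa_n+1}\rfloor$ beams, with interference averaged over the hops and with links that cannot reach their targets using full power. Here $\kappa_n$ is a minimum cut whose capacities are squared ranks. This number of beams is exact in the worst case when the cross channels have rank at most one and interference is mutual.

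## I. Introduction

In an ad-hoc mmWave backhaul, it is attractive to let each link tune itself from its own channel and the interference that it measures. Wang and Leshem [1] model this as a generalized Nash game. Each link selects a power, a transmit beam and a receive filter, and minimizes its supply power under a constraint on its Signal-to-Interference-plus-Noise Ratio (SINR). Their existence theorem for a Generalized Nash Equilibrium (GNE) rests on monotonicity in the powers. Their convergence results keep the transmit beams fixed, or forbid a beam update from increasing the interference at any other link.

This leaves open whether the game with all three variables has an equilibrium at all. Monotonicity is lost, because turning a beam helps some neighbors and hurts others. Convexity is also unavailable, because a mixture of two optimal beams is not a beam.

We show that the guarantee of existence is decided by the channel ranks, which are often small at mmWave frequencies. The reason is a count of dimensions. A link needs to mix beams only when the network holds its two best beams in an exact tie. A tie between two eigenvalues of a Hermitian matrix imposes three real conditions. To maintain it, the network must return three independent real signals from the link's transmitter to its own receiver. A channel of rank $\rho$ carries at most $\rho^2$ such signals.

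### A. Related Works and Contribution

With fixed transmit beams, existence follows from the monotone theory of power control [1]–[3]. Beamforming games with single-antenna receivers are treated in [4]. There, interference does not change a transmitter's preferred directions. Rate games over transmit covariances are concave and always have equilibria [5], but the number of streams is unrestricted. For single-stream MIMO links, the schemes in [6], [7] use interference taxes, cooperation, or learning over a codebook. We know of no earlier characterization of existence for the selfish game.

The closest general tool is rank reduction for semidefinite programs [8], [9]; see [10] for its analogue for supports of equilibria. Applied to one transmitter, it bounds the number of beams through *all* channels leaving that transmitter. We replace this set of channels by a minimum cut located anywhere in the network, and prove a converse. For generic finite graphical games, Datta [11] relates totally mixed equilibria to cycle covers. Ranks of equilibria in nondegenerate two-player semidefinite games are studied in [12]. Graphs that guarantee pure equilibria have been studied for other classes of games [13], [14].

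Our upper bound borrows three classical ideas: the codimension of eigenvalue ties [15], dimension counting for generic games [16], and the parametrization of best responses by the sum of payoff and strategy [17].

This paper makes three contributions.

1. We characterize the rank patterns that guarantee a GNE, for any numbers of links and antennas, among networks whose links can always reach their targets (Theorem 3). The criterion is checked by one maximum-flow computation per link.
2. For every network, we bound the number of beams among which each link must hop to restore equilibrium (Theorem 1). The bound is attained for two families of patterns with cross ranks at most one (Corollary 2).
3. We give a two-link network with diagonal channels that has no GNE, although its power game and its beam game each have an equilibrium.

Section II sets up the game and Section III proves the main results. Section IV works out examples, and Section V concludes.

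## II. Network Model and Problem Formulation

### A. Network Model

There are $N$ links. Link $n$ consists of a Serving Station $\mathrm{SS}_n$ with $K$ antennas and a Destination Station $\mathrm{DS}_n$ with $L$ antennas. The channel from $\mathrm{SS}_i$ to $\mathrm{DS}_n$ is $H_{i,n}\in\mathbb C^{L\times K}$. It is called *direct* if $i=n$ and *cross* otherwise. Direct channels are nonzero, and the noise is normalized to unit variance.

A power $P_n$ and a unit beam $w_n$ give the transmit covariance $Q_n=P_nw_nw_n^H$. Define

$$R_n=I+\sum_{i\ne n}H_{i,n}Q_iH_{i,n}^H,\qquad M_n=H_{n,n}^HR_n^{-1}H_{n,n},\qquad \lambda_n=\lambda_{\max}(M_n)>0. \tag{1}$$

The receive filter affects only its own link. We therefore take it to be the Minimum Mean Squared Error (MMSE) filter, which gives the largest SINR, namely $P_nw_n^HM_nw_n$.

We write $\mathrm{Herm}(d)$ for the real space of Hermitian $d\times d$ matrices. It has dimension $d^2$ and inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$.

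### B. Problem Formulation

Following [1], link $n$ takes the other links' choices as given and solves

$$\min_{P_n,w_n}c_n(P_n)\quad\text{s.t.}\quad P_nw_n^HM_nw_n\ge\gamma_n,\quad \underline P_n\le P_n\le\overline P_n,\quad\|w_n\|=1. \tag{2}$$

Here $\gamma_n>0$ and $0<\underline P_n<\overline P_n<\infty$. The cost $c_n$ is any strictly increasing function, such as the S-shaped supply power of [1]. A GNE is a profile that solves (2) for all $n$ simultaneously.

A GNE can fail to exist simply because a target is out of reach. The next definition sets this case aside. Call $(Q_1,\dots,Q_N)$ *admissible* if $Q_n\succeq0$ and $\underline P_n\le\operatorname{tr}Q_n\le\overline P_n$ for all $n$.

**Definition 1.** A network is *attainable* if $\gamma_n/\lambda_n\le\overline P_n$ for all $n$ and all admissible profiles. It is *interior* if $\underline P_n<\gamma_n/\lambda_n<\overline P_n$ for all $n$ and all admissible profiles.

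**Definition 2.** A *hopping equilibrium* is an admissible profile such that, for all $n$,

$$M_nQ_n=\lambda_nQ_n,\qquad \operatorname{tr}Q_n=\pi_n(\lambda_n):=\min\{\overline P_n,\max\{\underline P_n,\gamma_n/\lambda_n\}\}. \tag{3}$$

It is a *single-beam equilibrium* if every $Q_n$ has rank one.

A covariance of rank $r$ is realized by drawing one of $r$ beams at random for each symbol. Each receiver knows the draw of its own transmitter and filters against the averaged interference. Condition (3) says that every beam in use is optimal. A link that cannot reach its target uses full power.

In an attainable network, every single-beam equilibrium is a GNE. In an interior network the converse also holds, since the solutions of (2) are then exactly the top eigenvectors of $M_n$ with power $\gamma_n/\lambda_n$.

### C. Rank Patterns in mmWave Networks

A blocked channel has rank zero, a single-path channel has rank one, and further paths can raise the rank. A *rank pattern* is an array of integers $0\le\rho_{i,n}\le\min(K,L)$ with $\rho_{n,n}\ge1$. A network has pattern $\rho$ if $\operatorname{rank}H_{i,n}=\rho_{i,n}$ for all $i,n$.

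**Definition 3.** The *feedback graph* of $\rho$ has the $2N$ stations as vertices and the following arcs:

- a cross arc $\mathrm{SS}_i\to\mathrm{DS}_n$ of capacity $\rho_{i,n}^2$, whenever $i\neq n$ and $\rho_{i,n}>0$;
- a direct arc $\mathrm{DS}_n\to\mathrm{SS}_n$ of capacity $\rho_{n,n}^2$, for every $n$.

A *loop* of link $n$ is a directed cycle containing its direct arc. The *feedback capacity* $\kappa_n$ is the least total capacity of a set of arcs that meets every loop of link $n$.

The direct arc points backward because a transmitter reacts to what its receiver measures. By the max-flow min-cut theorem, $\kappa_n$ is the smaller of $\rho_{n,n}^2$ and the maximum flow from $\mathrm{SS}_n$ to $\mathrm{DS}_n$. Note that $\kappa_n\le2$ exactly when at most two rank-one channels, direct or cross, meet all loops of link $n$.

## III. Existence of Equilibria in the Joint Game

We first show that a small feedback capacity limits the number of beams. We then construct channels that use a given family of loops to force hopping. The two results combine to give the characterization.

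### A. An Upper Bound on the Number of Beams

By the singular value decomposition, $H_{n,n}=U_nF_nV_n^H$, where $U_n$ and $V_n$ have $\rho_{n,n}$ orthonormal columns and $F_n\succ0$.

**Theorem 1 (Existence).** *Every network with pattern $\rho$ has a hopping equilibrium with*

$$\operatorname{rank}Q_n\le r_n:=\lfloor\sqrt{\kappa_n+1}\rfloor\qquad\text{for all }n. \tag{4}$$

*Moreover, let $F_1,\dots,F_N$ range over positive definite matrices while all other data stay fixed. Then, for Lebesgue-almost every $(F_1,\dots,F_N)$, every hopping equilibrium satisfies (4).*

*Proof.* We show that hopping equilibria exist, prove the almost-everywhere statement, and then pass to a limit.

*Step 1: Hopping equilibria exist.* The admissible profiles form a compact convex set. For a given $M_n$, the matrices $Q_n\succeq0$ satisfying (3) form a nonempty convex set. This correspondence has a closed graph, because $M_n$, $\lambda_n$ and $\pi_n$ are continuous. Kakutani's theorem gives a fixed point.

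*Step 2: The generic bound.* Put $d_i=\rho_{i,i}$, $B_i=U_i^HR_i^{-1}U_i$ and $A_i=F_iB_iF_i$, so that $M_i=V_iA_iV_i^H$. Let $\mathcal D_i$ be the set of positive semidefinite $d_i\times d_i$ matrices of unit trace. At an equilibrium,

$$Q_i=\pi_i(\lambda_{\max}(A_i))\,V_iD_iV_i^H,\qquad D_i\in\arg\max_{D\in\mathcal D_i}\langle A_i,D\rangle. \tag{5}$$

Fix $n$ and put $s=r_n+1$, so that $s^2-1>\kappa_n$. By (5), $\operatorname{rank}Q_n\le d_n$, so we may assume $s\le d_n$. Let $C$ be a set of arcs of capacity $\kappa_n$ that meets all loops of link $n$. Since $\kappa_n<d_n^2$, it does not contain the direct arc of $n$. Let $W$ be the set of links $i$ for which $\mathrm{DS}_n$ is reachable from $\mathrm{SS}_i$ without using $C$. Then $n\notin W$.

Suppose that an equilibrium has $\operatorname{rank}Q_n\ge s$. Record the following data.

- For each $i\in W$, record $X_i=A_i+D_i\in\mathrm{Herm}(d_i)$.
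- For each cross arc $\mathrm{SS}_j\to\mathrm{DS}_i$ in $C$, record $H_{j,i}Q_jH_{j,i}^H$. It lies in a fixed real space of dimension $\rho_{j,i}^2$.
- For each link $i$ whose direct arc is in $C$, record $B_i\in\mathrm{Herm}(d_i)$.
- Record $\lambda_n$ and $Y=\lambda_nI-A_n$. The top eigenvalue of $A_n$ has multiplicity at least $s$, so $\operatorname{rank}Y\le d_n-s$.

Hermitian $d\times d$ matrices of rank $t$ form a smooth manifold of dimension $d^2-(d-t)^2$. The record therefore lies in one of finitely many manifolds of dimension at most

$$\sum_{i\in W}d_i^2+\kappa_n+(d_n^2-s^2+1)<\sum_{i\in W\cup\{n\}}d_i^2. \tag{6}$$

We claim that the record determines $F_i$ for every $i\in W\cup\{n\}$.

For $i\in W$, optimality in (5) reads $\langle X_i-D_i,D-D_i\rangle\le0$ for all $D\in\mathcal D_i$. Thus $D_i$ is the Euclidean projection of $X_i$ onto $\mathcal D_i$. This determines $A_i=X_i-D_i$, and then $Q_i$ by (5). Also $A_n=\lambda_nI-Y$.

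Next, let $i\in W\cup\{n\}$. If the direct arc of $i$ is in $C$, then $B_i$ is recorded. Otherwise, $\mathrm{DS}_n$ is reachable from $\mathrm{DS}_i$ without using $C$. Each cross arc into $\mathrm{DS}_i$ then lies in $C$ or starts at a link of $W$. Hence every term of $R_i$ is known, and so is $B_i$.

Finally, $B_i^{1/2}F_iB_i^{1/2}$ is the positive definite square root of $B_i^{1/2}A_iB_i^{1/2}$. Therefore

$$F_i=B_i^{-1/2}\big(B_i^{1/2}A_iB_i^{1/2}\big)^{1/2}B_i^{-1/2},$$

which proves the claim.

This reconstruction uses only the record and the fixed data. It is locally Lipschitz on the open set of records for which the reconstructed $A_i$, $R_i$ and $B_i$ are positive definite. By (6), its image has measure zero in $\prod_{i\in W\cup\{n\}}\mathrm{Herm}(d_i)$. Fubini's theorem and a union over $n$ give the almost-everywhere statement.

*Step 3: All channels.* Approximate the given $(F_i)$ by tuples outside the exceptional set, and choose an equilibrium for each. A subsequence converges to a profile satisfying (3) for the given network. Matrices of rank at most $r_n$ form a closed set, so the limit satisfies (4). ∎

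### B. Channels That Force a Link to Hop

Our constructions use the following normal form. Choose dimensions $d_m\le\min(K,L)$, matrices $\Omega_m\succ0$ of size $d_m$, and $G_{i,m}\in\mathbb C^{d_m\times d_i}$. Set

$$H_{m,m}=\Omega_m^{-1/2},\qquad H_{i,m}=\Omega_m^{-1/2}G_{i,m}\quad(i\ne m), \tag{7}$$

padded with zeros. Identify each $Q_i$ with its leading $d_i\times d_i$ block. Then $M_m$ is the zero-padded inverse of

$$S_m=\Omega_m+\sum_{i\ne m}G_{i,m}Q_iG_{i,m}^H. \tag{8}$$

In an interior network with unit targets, (3) says that $Q_m$ has trace $\lambda_{\min}(S_m)$ and is supported on the corresponding eigenspace of $S_m$.

**Theorem 2 (Forced hopping).** *Let $r\ge2$ and $k=r^2-1$. Suppose that link $n$ has $k$ loops, not necessarily distinct, whose union becomes acyclic when the direct arc of $n$ is removed. Suppose also that one of the following holds:*

- *(L1) $r=2$, and no rank-one channel is used by more than one of the loops.*
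- *(L2) $\rho_{n,n}\ge r$, no cross channel is used by more than one of the loops, and each link $i\ne n$ is visited by at most $2\rho_{i,i}-1$ of them.*

*Then, for any targets and power limits, the networks with pattern $\rho$ contain a nonempty relatively open set of interior networks in which every hopping equilibrium has $\operatorname{rank}Q_n\ge r$. The cross channels can be taken arbitrarily small in norm.*

*Proof.* Each loop will carry one real coordinate of $Q_n$ back to $\mathrm{DS}_n$. The returning interference will then be strongest in the directions that link $n$ uses most.

*Step 1: Reductions.* It suffices to construct one such network with $\operatorname{rank}H_{i,m}\le\rho_{i,m}$. Indeed, by compactness of the admissible profiles, being interior is an open condition on the channels. For the same reason, having an equilibrium with $\operatorname{rank}Q_n<r$ is a closed condition. Every matrix of rank at most $\rho_{i,m}$ is a limit of matrices of rank exactly $\rho_{i,m}$.

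By rescaling powers and channels, we may also assume $\gamma_i=1$ and $\underline P_i<1<\overline P_i$ for all $i$.

*Step 2: Coordinates.* Let $T_d\subseteq\mathrm{Herm}(d)$ consist of the matrices that vanish outside the first row and column. Its dimension is $2d-1$. Let $\Pi$ be the orthogonal projection onto $T_d$, and let $Z=\operatorname{diag}(1,-1,\dots,-1)$.

Choose an orthogonal basis of $T_d$ whose elements have nonzero $(1,1)$ entries, and rescale these entries to $1$. Call the resulting basis $E_1,\dots,E_{2d-1}$. If $b_j$ is the first column of $E_j$, then

$$\Pi(b_jb_j^H)=E_j,\qquad b_j^HXb_j=\langle E_j,X\rangle\quad\text{for }X\in T_d. \tag{9}$$

Call a link $i\ne n$ a *relay* if one of the $k$ loops visits it. Give it dimension $d_i=\min(\rho_{i,i},2)$ under (L1), and $d_i=\rho_{i,i}$ under (L2). At most $2d_i-1$ loops visit it, so we can assign them distinct basis elements of $T_{d_i}$. Write $E_{i,j}$ for the element assigned to loop $j$, and $b_{i,j}$ for its first column. Under (L1), whenever $d_i=2$, take $E_{i,j}=E_j$ for all $j=1,2,3$, including loops that do not visit $i$.

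Give link $n$ dimension $r$. Choose $a_1,\dots,a_k\in\mathbb C^r$ such that $I,a_1a_1^H,\dots,a_ka_k^H$ is a basis of $\mathrm{Herm}(r)$. This is possible because the matrices $aa^H$ span that space. Under (L1), make the particular choice

$$a_ja_j^H=E_j-\lambda_{\min}(E_j)I. \tag{10}$$

The right side is positive semidefinite of rank one, and we obtain a basis because $I\notin T_2$. All remaining links get dimension one.

*Step 3: Channels.* Let $0<\varepsilon\le\eta$. For a cross arc $\mathrm{SS}_i\to\mathrm{DS}_m$, put $g=\varepsilon$ if $i=n$, and $g=\eta$ otherwise.

- If no loop uses the arc, set $G_{i,m}=0$.
- If only loop $j$ uses it, set $G_{i,m}=\sqrt g\,yx^H$. Here $x=a_j$ if $i=n$, and $x=b_{i,j}$ otherwise. Likewise, $y=a_j$ if $m=n$, and $y=Zb_{m,j}$ otherwise.
- If several loops share it, then (L1) holds, $d_i=d_m=2$ and $\rho_{i,m}\ge2$. Set $G_{i,m}=\sqrt g\,I$ if $m=n$, and $G_{i,m}=\sqrt g\,Z$ otherwise.

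Define nominal values $S_n^0=I$ and $Q_n^0=I/r$. For $i\ne n$, put $S_i^0=\operatorname{diag}(1,2,\dots,2)$ and $Q_i^0=\operatorname{diag}(1,0,\dots,0)$. Set $\Omega_m=S_m^0-\sum_{i\ne m}G_{i,m}Q_i^0G_{i,m}^H$. Then (8) becomes

$$S_m-S_m^0=\sum_{i\ne m}G_{i,m}(Q_i-Q_i^0)G_{i,m}^H. \tag{11}$$

Around each $S_m^0$, take a closed ball on which $\lambda_{\min}$ lies in $(\underline P_m,\overline P_m)$ and, for $m\ne n$, is simple. Fix $\eta$ so small that $\Omega_m\succ0$ and $S_m$ lies in this ball, for all $\varepsilon\le\eta$ and all admissible profiles. The network (7) is then interior and respects the rank bounds. Its cross channels have norm $O(\sqrt\eta)$.

On its ball, a relay has the unique response $Q_m=\Phi(S_m)$, where $\Phi(S)$ is $\lambda_{\min}(S)$ times the corresponding spectral projector. The map $\Phi$ is smooth and $\Phi(S_m^0)=Q_m^0$. The eigenvalue and its gap at $S_m^0$ both equal one, so first-order perturbation theory gives

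$$\Phi(S_m^0+X)=Q_m^0+\Pi(ZXZ)+O(\|X\|^2). \tag{12}$$

For $d_m=1$ this holds trivially.

*Step 4: Propagation along the loops.* Consider any hopping equilibrium. All constants below are independent of $\varepsilon$ and of the equilibrium.

Order the relays so that every used cross arc between relays goes forward. By (11), (12) and induction, $Q_i-Q_i^0=O(\varepsilon)$ for every relay. Hence $S_n=I+O(\varepsilon)$ and $\operatorname{tr}Q_n=1+O(\varepsilon)$. Put

$$\Delta=\frac{Q_n}{\operatorname{tr}Q_n}-\frac Ir,\qquad \xi_j=a_j^H\Delta a_j.$$

Then $\operatorname{tr}\Delta=0$ and $Q_n-Q_n^0=\Delta+O(\varepsilon)$. Under (L1), (10) gives $\xi_j=\langle E_j,\Delta\rangle$, and so $\Pi(\Delta)=\sum_j\xi_jE_j/\|E_j\|^2$.

We claim that every relay satisfies

$$Q_i-Q_i^0=\varepsilon\sum_j\alpha_{i,j}\,\xi_jE_{i,j}+O(\varepsilon^2), \tag{13}$$

with constants $\alpha_{i,j}\ge0$ that are positive when loop $j$ visits $i$. The sum runs over those $j$ for which $E_{i,j}$ is defined.

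Suppose that (13) holds for all relays that send a used arc to $\mathrm{DS}_m$. Up to $O(\varepsilon^2)$, the arc $\mathrm{SS}_i\to\mathrm{DS}_m$ contributes the following term to (11). The second row uses (9) and orthogonality.

| Arc | Contribution to $S_m-S_m^0$ |
|---|---|
| loop $j$ only, $i=n$ | $\varepsilon\,\xi_j\,yy^H$ |
| loop $j$ only, $i\neq n$ | $\varepsilon\eta\,\alpha_{i,j}\langle E_{i,j},E_{i,j}\rangle\,\xi_j\,yy^H$ |
| shared, $i=n$ | $\varepsilon\,Z\Delta Z$ |
| shared, $i,m\ne n$ | $\varepsilon\eta\sum_j\alpha_{i,j}\,\xi_j\,ZE_jZ$ |
| shared, $m=n$ | $\varepsilon\eta\sum_j\alpha_{i,j}\,\xi_j\,E_j$ |

Let $m$ be a relay. The linear map in (12) sends $yy^H$ to $E_{m,j}$, sends $Z\Delta Z$ to $\Pi(\Delta)$, and sends $ZE_jZ$ to $E_j$. Thus each incoming arc adds a nonnegative combination of the terms $\varepsilon\xi_jE_{m,j}$. The coefficient is positive for each loop that uses the arc. This proves (13) by induction.

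*Step 5: The return to link $n$.* Apply the table with $m=n$, using (10) for shared arcs. Every loop enters $\mathrm{DS}_n$, so there are constants $\beta_j>0$ such that, for some scalar $\tau$,

$$S_n=\tau I+\varepsilon\sum_{j=1}^k\beta_j\,\xi_j\,a_ja_j^H+O(\varepsilon^2).$$

Take the inner product with $\Delta$. Since $Q_n$ is supported on the bottom eigenspace of $S_n$,

$$\varepsilon\sum_{j=1}^k\beta_j\xi_j^2+O(\varepsilon^2)=\langle S_n,\Delta\rangle=\lambda_{\min}(S_n)-\frac{\operatorname{tr}S_n}{r}\le0.$$

Thus $\xi_j=O(\sqrt\varepsilon)$ for all $j$. By the choice of the $a_j$, the map $\Delta\mapsto(\xi_j)$ is injective on traceless matrices, so $\Delta=O(\sqrt\varepsilon)$. For small $\varepsilon$, the matrix $I/r+\Delta$ is positive definite. Hence $Q_n$ has rank $r$ in every equilibrium. ∎

### C. The Rank Patterns That Guarantee an Equilibrium

**Theorem 3 (Characterization).** *Fix a rank pattern $\rho$, the targets and the power limits. The following are equivalent:*

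1. *$\kappa_n\le2$ for every link $n$.*
2. *Every network with pattern $\rho$ has a single-beam equilibrium.*
3. *Every attainable network with pattern $\rho$ has a GNE.*

*If they fail, then a nonempty relatively open set of interior networks with pattern $\rho$ has no GNE.*

*Proof.* If $\kappa_n\le2$, then $r_n=1$. Thus 1 implies 2 by Theorem 1, and 2 implies 3 by Section II-B.

Suppose that $\kappa_n\ge3$. The capacities are integers, so there is an integer flow of value three from $\mathrm{SS}_n$ to $\mathrm{DS}_n$. Choose one that minimizes the sum of the arc flows. Its support is acyclic, and it splits into three unit paths. Closing these paths with the direct arc of $n$ gives three loops. They satisfy (L1), because rank-one channels have capacity one and $\rho_{n,n}^2\ge3$.

Theorem 2 now gives a relatively open set of interior networks with no single-beam equilibrium. These networks are attainable and have no GNE, so 3 fails. ∎

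The criterion is simplest in two standard propagation regimes. Let the *interference digraph* have the links as vertices, with an arc $i\to m$ for each nonzero cross channel $H_{i,m}$.

**Corollary 1.**

*(a) If all nonzero channels have rank at least two, the statements of Theorem 3 hold exactly when the interference digraph is acyclic.*

*(b) If direct channels have rank at least two and cross channels have rank at most one, they hold exactly when no link lies on three arc-disjoint directed cycles. When all links interfere with one another, this means $N\le3$.*

*Proof.* In (a), every capacity is at least four, so $\kappa_n\le2$ means that link $n$ has no loop. In (b), a set of capacity at most two consists of at most two cross arcs, and Menger's theorem applies. In the complete digraph, the largest number of arc-disjoint cycles through a link is $N-1$. ∎

**Corollary 2 (Exact number of beams).** *Let all cross ranks be at most one, and fix a link $n$ with $r_n\ge2$. Assume one of the following:*

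*(a) Interference is mutual, that is, $\rho_{i,m}=\rho_{m,i}$ for all $i,m$.*

*(b) Every other direct channel has rank one or rank at least $r_n^2/2$.*

*Then, on a nonempty relatively open set of networks with this pattern, every hopping equilibrium has $\operatorname{rank}Q_n\ge r_n$. In case (a), if link $n$ has $\delta_n$ neighbors, then*

$$r_n=\min\{\rho_{n,n},\lfloor\sqrt{\delta_n+1}\rfloor\}.$$

*Proof.* Put $k=r_n^2-1$. Then $k\le\kappa_n\le\rho_{n,n}^2$, which gives $r_n\le\rho_{n,n}$.

In (a), the $\delta_n$ two-link loops of $n$ share only its direct arc, and the $\delta_n$ arcs leaving $\mathrm{SS}_n$ meet all loops. Hence $\kappa_n=\min(\rho_{n,n}^2,\delta_n)$, and any $k$ of these loops satisfy (L2).

In (b), split an acyclic integer flow of value $k$ into paths, as in Theorem 3. Each cross arc is used at most once. A link of direct rank one is visited at most once, and any other link $i\ne n$ at most $k\le2\rho_{i,i}-1$ times. So (L2) holds, and Theorem 2 applies in both cases. ∎

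Thus, for $N$ links that all interfere through single paths and have direct ranks at least $\sqrt N$, a link needs exactly $\lfloor\sqrt N\rfloor$ beams in the worst case.

**Remark 1.** The existence statements hold for every array geometry. The converse ranges over all matrices of the given ranks, so a particular geometry may exclude the counterexamples. Under independent Rayleigh fading with $N,K,L\ge2$, they occur with positive probability, since full-rank matrices form an open set.

## IV. Examples

### A. Two Links Without an Equilibrium

Take $N=K=L=2$, unit targets, and common limits $\underline P<1$ and $\overline P>2$. Use the diagonal channels (7) for which

$$S_1=\operatorname{diag}(1,\tfrac74)+\tfrac12Q_2,\qquad S_2=\operatorname{diag}(1,3)+\tfrac12ZQ_1Z.$$

The network is interior, since $1\le\lambda_{\min}(S_m)\le1+\overline P/2<\overline P$.

Suppose that it has a GNE, and let $z_m=(Q_m)_{21}$. If a Hermitian $2\times2$ matrix has a nonzero $(2,1)$ entry, then the $(2,1)$ entry of its bottom spectral projector is a negative multiple of that entry. If either $z_m$ were nonzero, $z_1$ would therefore be a negative multiple of $z_2$, and $z_2$ a positive multiple of $z_1$. This is impossible, so each link uses a single antenna. Three cases remain.

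- Link 2 uses antenna 2. Then link 1 uses antenna 1 with power $1$. This gives $S_2=\operatorname{diag}(\frac32,3)$, and link 2 prefers antenna 1.
- Link 2 uses antenna 1 and link 1 uses antenna 2. Then $P_2=1$ and $S_1=\operatorname{diag}(\frac32,\frac74)$, so link 1 prefers antenna 1.
- Both use antenna 1. Then $P_1=P_2=2$ and $S_1=\operatorname{diag}(2,\frac74)$, so link 1 prefers antenna 2.

Hence there is no GNE. A hopping equilibrium is $Q_1=\operatorname{diag}(1,\frac34)$, $Q_2=\operatorname{diag}(\frac32,0)$.

The failure needs both kinds of adaptation. With both beams frozen on antenna 1, the powers $(2,2)$ meet the targets and form an equilibrium. With the powers frozen, the beam game has an equilibrium by the Appendix.

### B. Convergence to a Non-Equilibrium

On the same network, run the two-stage scheme of [1], solving the power stage exactly and recomputing the matched transmit filter in every round. The MMSE and matched-filter updates together replace $w_m$ by a multiple of $S_m^{-1}w_m$. After one round, each receive filter is determined up to scale by its transmit beam, so the beams describe the state.

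Write $w_m\propto(1,\zeta_m)^T$. Near $\zeta=0$, the powers depend smoothly on $\zeta$ and equal $(2,2)$ at $\zeta=0$. One round is therefore

$$\zeta\mapsto\begin{pmatrix}8/7&-4/7\\1/3&2/3\end{pmatrix}\zeta+O(\|\zeta\|^2).$$

The eigenvalues are complex conjugates of modulus $\sqrt{20/21}<1$. The scheme thus converges from all nearby beams. At the limit, link 1 uses its worst beam, and it could lower its power from $2$ to $7/4$ by switching. Observed convergence therefore does not certify a GNE.

### C. The Reach of the Cut Bound

Start from any acyclic interference digraph with full-rank channels, and add two rank-one cross channels anywhere. Every loop uses one of the two, so a single-beam equilibrium exists. A link may here disturb arbitrarily many others through full-rank channels, and rank reduction at its transmitter gives no useful bound.

When cross ranks exceed one, a bound $r_n\ge3$ need not be attained. Take three links of direct rank three, with link 1 joined in both directions to links 2 and 3 by rank-two channels. Then $\kappa_1=8$ and $r_1=3$. Suppose that $Q_1$ has rank three. Fixing its trace and its two outgoing interference covariances imposes at most $1+(4+4-1)=8$ conditions on nine real parameters, because two planes in $\mathbb C^3$ share a line. As in [8], we can move $Q_1$ in a remaining direction until it loses rank. This preserves the equilibrium, so two beams suffice for link 1.

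## V. Conclusion

Among attainable networks, a rank pattern guarantees a GNE of the joint power and beamforming game exactly when every link has feedback capacity at most two. For every pattern, hopping among $\lfloor\sqrt{\kappa_n+1}\rfloor$ beams restores equilibrium, and this number is exact for the single-path interference patterns of Corollary 2. Two questions remain open: the exact number of beams for general patterns with $r_n\ge3$, and the design of a decentralized rule that reaches a GNE whenever the criterion holds.

## Appendix: Two Links with Fixed Powers

**Proposition 1.** *Let $N=K=L=2$ and fix both powers. The game in which each link chooses a beam to maximize its SINR has a pure Nash equilibrium.*

*Proof.* Equilibria persist under limits of the data, so we may assume that all channels are invertible. Then $M_m^{-1}$ has the form (8), with $\Omega_m=(H_{m,m}^HH_{m,m})^{-1}$ and the invertible matrix $G=H_{m,m}^{-1}H_{i,m}$.

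Identify a beam $w$, up to phase, with the traceless part $X$ of $ww^H$. These matrices form a sphere in the three-dimensional space of traceless Hermitian matrices. If the other link plays $X$, the traceless part of $S_m$ is $X_0+\Lambda X$. Here $X_0$ is constant, and $\Lambda X$ is a fixed positive multiple of the traceless part of $GXG^H$.

If $\Lambda X=0$ for a traceless $X$, then $X$ is a multiple of $(G^HG)^{-1}$ and hence zero. Thus $\Lambda$ is invertible. The invertible complex matrices form a connected set containing $I$, so $\det\Lambda>0$.

After a small perturbation of $\Omega_m$, the ellipsoid traced by $X_0+\Lambda X$ avoids the origin. The best response is then the point of the sphere in the direction $-(X_0+\Lambda X)$. This map has degree $-1$ if the ellipsoid encloses the origin, and degree $0$ otherwise. The composition of the two best responses therefore has degree $0$ or $1$.

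A self-map of the two-sphere without fixed points is homotopic to the antipodal map, which has degree $-1$. Hence the composition has a fixed point, and this gives an equilibrium. ∎
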